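# The Exact Order of the Residual Signal in Random-Projection Activation Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting activations through a random LeakyReLU map adds a nonlinear residual to the difference-in-means steering vector. Under a Gaussian superposition model, Pham et al. bound its squared norm from below by a variance gap minus a mean penalty. Their bound needs a regularity assumption and is vacuous for many pairs of classes. We determine the residual norm up to absolute constant factors for every pair of nondegenerate Gaussian classes, in every dimension, with no further assumption. When the pooled second moment has effective rank at least seven, the answer is a two-term formula in the means and covariances. The lower half of this formula holds above effective rank two and the upper half above six, and both thresholds are optimal. We deduce a variance-gap bound with no mean penalty and optimal exponent, and a dimension-free guarantee for finitely many random features.

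## 1 Introduction

Activation steering controls a language model by adding a vector to its hidden states. The usual choice is the difference in means (DiM) between two classes of prompts [2, 15]. Classes can also differ in how their latent features fluctuate, and DiM ignores such differences. HiDRA, due to Pham et al. [13], therefore computes DiM after a random nonlinear lift.

The case for this lift rests on the size of the *residual signal*, the part of the lifted DiM vector that is not linear. The main theorem of [13] bounds it from below. That bound says nothing when the per-feature variance gaps sum to zero, or when the class means are far enough apart. Its constant also decays exponentially in a squared signal-to-noise parameter. We ask instead for the true size of the signal.

**Contributions.**

1. We determine the residual norm up to absolute constants throughout the Gaussian superposition model (Theorem 3.1).
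2. We reduce the answer to a closed form under an effective-rank condition (Theorem 3.3), and find the exact rank thresholds for that form (Proposition 4.1).
3. For effective rank at least three, we remove the mean penalty of [13] (Corollary 3.4). For effective rank at least seven, a number of random features independent of the dimension retains the signal (Corollary 3.6).

**Organization.** Section 2 recalls the model and the known bound. Section 3 states the results and Section 4 examines their sharpness. Sections 5 and 6 cover related work and limitations. The Appendix contains the proofs.

**Notation.** Throughout, $a\sim\mathcal N(0,I_d)$ and $\|f\|_k=(\mathbb E|f(a)|^k)^{1/k}$. The Euclidean norm is $|\cdot|$, and $\varphi,\Phi$ are the standard normal density and distribution function. Classes are indexed by $c\in\{A,B\}$, and $\Delta f=f_A-f_B$. We write $x\lesssim y$ if $x\le Cy$ for an *absolute* constant $C$, and $x\asymp y$ if also $y\lesssim x$. The effective rank of a positive definite matrix is $\operatorname{er}(X)=\operatorname{tr}X/\|X\|_{\rm op}$.

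## 2 Background

### 2.1 Difference-in-Means after a Random Lift

Let $\sigma_s(t)=\frac{1+s}2t+\frac{1-s}2|t|$ with $s\in(0,1)$. The reproducing kernel Hilbert space $\mathcal H$ of the kernel $\mathbb E[\sigma_s(a^\top x)\sigma_s(a^\top y)]$ splits orthogonally into a linear part and a residual part. By [13, Lemma 3.4], the residual part of the lifted DiM vector satisfies

$$\|v^\phi_{\rm res}\|_{\mathcal H}^2=\frac{(1-s)^2}{4}D^2,\qquad D:=\|g_A-g_B\|_2,\qquad g_c(a):=\mathbb E_{x\sim c}|a^\top x|.$$

We state all results in terms of $D$. For $d=1$ we simply have $D=|\Delta g(1)|$, so we assume $d\ge2$.

### 2.2 The Superposition Model and the Known Bound

Motivated by the superposition hypothesis [7], Pham et al. take $x=\sum_{k=1}^nf_kv_k+\varepsilon$. Here $n>d$, the $v_k$ are unit vectors, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and in class $c$ the $f_k\sim\mathcal N(\mu_k^c,\sigma_{c,k}^2)$ are independent. Thus class $c$ has law $\mathcal N(\mu_c,\Sigma_c)$, where

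$$\mu_c=\sum_k\mu^c_kv_k,\qquad \Sigma_c=\sum_k\sigma^2_{c,k}v_kv_k^\top+\sigma^2I\succ0 .$$

Every pair of nondegenerate Gaussians arises in this way: take $\sigma$ small and let the $v_k$ run over eigenbases of both covariances.

Put $r=\mu_A-\mu_B$ and $\Delta_\sigma=\operatorname{tr}(\Sigma_A-\Sigma_B)$. Theorem 3.5 of [13] states that

$$D^2\ \ge\ \frac{e^{-S^2}}{4\pi\bar\sigma^2}\,\Delta_\sigma^2-|r|^2 . \tag{1}$$

It assumes that, with high probability, each of $m$ sampled projections has in both classes a standard deviation at most $\bar\sigma$ and a mean at most $S$ standard deviations from zero. The proof in [13] applies these bounds inside an expectation over all directions. We use neither the assumption nor (1).

## 3 The Residual Signal in the Lifted Feature Space

We first give a two-sided estimate valid for all pairs, then a closed form, and then the consequences for variance gaps and finite width.

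### 3.1 Setup: From Covariances to Second Moments

Define

$$M_c=\Sigma_c+\mu_c\mu_c^\top,\qquad M=M_A+M_B,\qquad T=\operatorname{tr}M,\qquad P=|\mu_A|^2+|\mu_B|^2 .$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, and set

$$\theta_k=\frac1T\sum_{i>k}\lambda_i\ \ge\ 1-\frac{k}{\operatorname{er}(M)} .$$

We use the quadratic forms $\tau_c(a)=a^\top M_ca$ and $p_c(a)=(a^\top\mu_c)^2$, with sums $\tau=\tau_A+\tau_B$ and $p=p_A+p_B$. The residual is governed by a quartic $Q$ and a sextic $R$:

$$Q=\tau\,\Delta\tau+\tfrac13\,p\,\Delta p,\qquad R=p^2\Delta p,\qquad W=\frac{Q^2}{\tau^3}+\frac{R^2}{\tau^5}.$$

If $\operatorname{er}(M)<2$, a top unit eigenvector $e$ of $M$ carries more than half of the trace. In that case put

$$\epsilon=\sqrt{\operatorname{er}(M)-1},\qquad L=I-(1-\epsilon)ee^\top,\qquad b=\nabla g_A(e)-\nabla g_B(e).$$

The vector $b$ is explicit. With $t_c=e^\top\mu_c/\sqrt{e^\top\Sigma_ce}$,

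$$\nabla g_c(e)=(2\Phi(t_c)-1)\mu_c+2\varphi(t_c)\frac{\Sigma_ce}{\sqrt{e^\top\Sigma_ce}} .$$

### 3.2 A Two-Sided Estimate for All Pairs of Classes

**Theorem 3.1 (Exact order of the residual signal).** *For all $d\ge2$, all means and all positive definite covariances,*

$$D^2\asymp\begin{cases}\mathbb E\,W(a), & \operatorname{er}(M)\ge2,\\[3pt] |b|^2+\epsilon\,\mathbb E\,W(La), & \operatorname{er}(M)<2.\end{cases}$$

The proof occupies Appendices B.1–B.4. The main difficulty is that a change of mean can nearly cancel a change of covariance. We measure this cancellation in the plane, and then pass to dimension $d$ through random two-dimensional sections.

**Remark 3.2.** It follows that $D=0$ exactly when $Q=R=0$, that is, when $\Sigma_A=\Sigma_B$ and $\mu_A=\pm\mu_B$. Under the block-diagonal hypothesis of [13, Proposition 3.1], every other pair has a strict gain in Fisher ratio.

### 3.3 A Closed Form

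Define

$$\mathcal E=\frac{(\operatorname{tr}\Delta M)^2+2\|\Delta M\|_F^2}{T}+\frac{P^2\,|\mu_A-\mu_B|^2\,|\mu_A+\mu_B|^2}{T^3}.$$

**Theorem 3.3 (Closed form).**

*(a) For every pair, $\theta_2^{11}\mathcal E\lesssim D^2$ and $\theta_6^3D^2\lesssim\mathcal E$. In particular, $D^2\gtrsim\mathcal E$ if $\operatorname{er}(M)\ge3$, and*

$$\|v^\phi_{\rm res}\|_{\mathcal H}^2\asymp(1-s)^2\,\mathcal E\qquad\text{if }\operatorname{er}(M)\ge7 .$$

*(b) Suppose $\operatorname{er}(\Sigma_A+\Sigma_B)\ge8$, and let the means be arbitrary. Then $D^2\asymp\mathcal E$ if $\operatorname{er}(M)\ge2$, and $D^2\asymp|b|^2+\epsilon\,\mathcal E_L$ otherwise. Here $\mathcal E_L$ is $\mathcal E$ evaluated at the means $L\mu_c$ and covariances $L\Sigma_cL$.*

See Appendix B.5 for the proof. Once covariances are replaced by second moments, the mean shift contributes a *nonnegative* term. Part (b) covers activations whose means are much larger than their fluctuations.

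### 3.4 Variance Gaps and Finite Width

Let $N\ge0$ be given by $N^2=\Delta_\sigma^2+2\|\Sigma_A-\Sigma_B\|_F^2$. The Frobenius term appears in the proof of (1) in [13], where it is discarded. It keeps $N$ positive when the variance gaps cancel in the trace.

**Corollary 3.4 (No mean penalty).** *There is an absolute constant $c_0>0$ such that, if $\operatorname{er}(M)\ge3$, then*

$$D^2\ \ge\ c_0\frac{N^2(N+P)^2}{T^3}\ \ge\ c_0\frac{\Delta_\sigma^4}{T^3} \tag{2}$$

*and*

$$D^2\ \ge\ c_0\frac{N^2}{T}-|r|^2 . \tag{3}$$

**Remark 3.5 (Comparison with (1)).** Suppose the assumption of [13] holds with probability at least $1/2$. Then $\tau(a)\le2\bar\sigma^2(1+S^2)$ with probability at least $1/2$. The Carbery–Wright inequality (Appendix A) gives $T\lesssim\bar\sigma^2(1+S^2)$. So, up to an absolute factor, (3) replaces $e^{-S^2}$ in (1) by $(1+S^2)^{-1}$, and $\Delta_\sigma^2$ by $N^2$. Inequality (2) stays positive for every mean shift as long as the covariances differ.

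HiDRA uses $m$ features $m^{-1/2}\sigma_s(a_j^\top x)$ with independent Gaussian $a_j$. The absolute-value part of their mean difference has squared norm $\frac{(1-s)^2}4D_m^2$, where $D_m^2=\frac1m\sum_j\Delta g(a_j)^2$.

**Corollary 3.6 (Finitely many features).** *If $\operatorname{er}(M)\ge7$, then $D_m^2\ge D^2/2$ with probability at least $1-e^{-c_1m}$, where $c_1>0$ is absolute.*

The required width thus depends neither on $d$ nor on the strength of the signal. Both corollaries are proved in Appendix B.6.

## 4 Sharpness Analysis

### 4.1 Can the Rank Thresholds Be Lowered?

**Proposition 4.1.** *Fix $k\ge1$ and consider all pairs with $\operatorname{er}(M)\ge k$ and $\mathcal E>0$. On this class, $D^2/\mathcal E$ is bounded away from zero if and only if $k>2$. It is bounded above if and only if $k>6$.*

The examples are in Appendix B.7. The first has $Q=0$ and $D>0$, so it also shows that the sextic cannot be dropped from Theorem 3.1.

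### 4.2 How Much of a Variance Gap Can a Mean Shift Hide?

Take $M_A=M_B=I_7$, $\mu_A=\beta e_1$ and $\mu_B=0$, with $\beta\to0$. Then $|\Delta_\sigma|=\beta^2$, while Theorem 3.3 gives $D^2\asymp\beta^8=\Delta_\sigma^4$. Hence the exponent four in (2) is optimal. In particular, the penalty in (3) cannot simply be deleted.

## 5 Related Work

The closest work on **nonlinear steering** is [13], from which we take the model and the formula for the residual norm. Later papers extend DiM to general kernels [1] and examine the covariance of activation differences [10]. We know of no earlier two-sided estimate of the residual norm.

The quantity $D$ is a **maximum mean discrepancy** [9] for the even part of the arc-cosine kernel [5]. Reddi et al. [14] compute Gaussian-kernel discrepancies between Gaussians, and Gao and Shao [8] study kernel tests in high dimension. For centered Gaussians, $D$ is a multiple of the sliced 2-Wasserstein distance. Thurin et al. [16] bound that distance below for commuting covariances with bounded spectra. Theorem 3.1 is in the spirit of the constant-factor formulas for total variation between Gaussians [3, 6].

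In **convex geometry**, $g_c$ is the support function of a zonoid. Molchanov, Schmutz and Stucki [12] prove uniqueness theorems for zonoids of location-scale families. Remark 3.2 is a statement of that kind, and our claim of novelty concerns the quantitative estimates. Mathis [11] shows that a Gaussian zonoid lies within a factor of about $0.91$ of an ellipsoid. An approximation with fixed relative error cannot resolve the small differences studied here.

## 6 Concluding Remarks

We have determined the residual signal of the LeakyReLU lift up to absolute constants for the whole Gaussian superposition model. One step uses compactness in the plane, so the constants are not numerical. We also do not claim that the powers of $\theta_2$ and $\theta_6$ are optimal. The results concern population class means, and do not address estimation from prompts or downstream behavior.

Some distributional hypothesis is necessary. Multiplying $x$ by an independent, positive, nonconstant scalar of mean one changes its second moment but leaves its lifted mean unchanged. It remains open which non-Gaussian feature laws admit a similar formula.

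# Appendix

## A Further Notation and Standard Tools

**Linear images.** Write $q_c(a)=a^\top\Sigma_ca$, so that $\tau_c=p_c+q_c$. If $x$ is replaced by $G^\top x$ in both classes, then $M$ becomes $G^\top MG$. Each function $f$ among $g_c,\tau_c,p_c,q_c,Q,R,W$ becomes $f(G\,\cdot)$.

**Gaussian polynomials.** Let $f$ be a polynomial of degree $n\ge1$ in a standard Gaussian vector of any dimension. We use two published results.

- *Hypercontractivity* [17, Chapter 5]: $\|f\|_k\le(k-1)^{n/2}\|f\|_2$ for $k\ge2$.
- *Carbery–Wright* [4, Theorem 8]: $\mathbb P(|f|\le t\|f\|_2)\lesssim n\,t^{1/n}$ for $t>0$.

**Lemma A.1.** *There is an absolute $\pi_0\in(0,1)$ such that the following hold for polynomials $f,\tilde f$ of degree at most $12$.*

1. *$\|f\|_2\asymp\|f\|_1$ and $\|f\tilde f\|_2\asymp\|f\|_2\|\tilde f\|_2$.*
2. *If $f\ge0$ and $\mathbb P(\Omega)\ge1-\pi_0$, then $\mathbb E[f1_\Omega]\ge\frac12\mathbb Ef$.*
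3. *If $f\ge0$ and $0\le k\le5$, then $\mathbb E[f/\tau^k]\gtrsim\mathbb Ef/T^k$.*

*Proof.* Hölder's inequality gives $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, so $\|f\|_2\lesssim\|f\|_1$ by hypercontractivity. The upper bound on the product follows from $\|f\tilde f\|_2\le\|f\|_4\|\tilde f\|_4$. For the lower bound, Carbery–Wright shows that each factor has modulus at least a fixed multiple of its norm with probability at least $3/4$.

Item 2 follows from $\mathbb E[f1_{\Omega^c}]\le\sqrt{\pi_0}\|f\|_2$ and item 1. Item 3 is item 2 with $\Omega=\{\tau\le T/\pi_0\}$. ∎

For symmetric $X$ we have $\|a^\top Xa\|_2^2=(\operatorname{tr}X)^2+2\|X\|_F^2$. Also, $\Delta p$ is the product of $a^\top(\mu_A-\mu_B)$ and $a^\top(\mu_A+\mu_B)$. Lemma A.1 therefore gives

$$T^{3/2}\sqrt{\mathcal E}\ \asymp\ T\|\Delta\tau\|_2+P\|\Delta p\|_2\ \asymp\ T\|\Delta\tau\|_2+\|p\,\Delta p\|_2 . \tag{4}$$

## B Omitted Lemmas and Proofs

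### B.1 A Pointwise Identity and Upper Bound

For scalars $\ell$ and $q\ge0$, let $h(\ell,q)=\mathbb E|\ell+\sqrt qZ|$ with $Z\sim\mathcal N(0,1)$. For $q>0$ and $t=\ell/\sqrt q$,

$$h=\ell(2\Phi(t)-1)+2\sqrt q\,\varphi(t),\qquad h_\ell=2\Phi(t)-1,\qquad h_q=\varphi(t)/\sqrt q .$$

The function $H(p,q)=h(\sqrt p,q)$ is smooth on $\{p\ge0,\ q>0\}$. The classical series $\Phi(t)-\frac12=\varphi(t)\sum_{k\ge0}t^{2k+1}/(2k+1)!!$ gives

$$H_p=H_q\,J(p/q),\qquad J(y)=\sum_{k\ge0}\frac{y^k}{(2k+1)!!}. \tag{5}$$

Put $\psi(z)=H(z,1-z)$ on $[0,1]$, so that $g_c=\sqrt{\tau_c}\,\psi(p_c/\tau_c)$. With $y=z/(1-z)$,

$$\psi(z)-\sqrt z=2\sqrt{1-z}\,\varphi(\sqrt y)-2\sqrt z\,\Phi(-\sqrt y).$$

The right side and all its derivatives tend to zero as $z\to1$. Hence $\psi\in C^\infty[0,1]$. By (5),

$$\psi'(z)=\frac{e^{-y/2}(J(y)-1)}{\sqrt{2\pi(1-z)}}=\frac1{\sqrt{2\pi}}\Big(\frac z3+\frac{2z^2}5+O(z^3)\Big).$$

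So $\psi$ increases from $\sqrt{2/\pi}$ to $1$, and

$$\sqrt{2\tau_c/\pi}\le g_c\le\sqrt{\tau_c}. \tag{6}$$

Moreover, $\psi(z)=\sqrt{2/\pi}\,(1+z^2/12+z^3/15+O(z^4))$. Consequently there is $\omega\in C^\infty[0,1]$ with $\omega(0)=4/15$ such that

$$\frac{\pi^2}4g_c^4=\tau_c^2+\frac{p_c^2}3+\frac{p_c^3}{\tau_c}\,\omega(p_c/\tau_c).$$

We subtract these identities for $A$ and $B$ at a point where $\tau_A,\tau_B>0$. The first two terms give $Q$. For the third, we integrate its gradient along the segment

$$(\tau_\alpha,p_\alpha)=\alpha(\tau_A,p_A)+(1-\alpha)(\tau_B,p_B),\qquad 0\le\alpha\le1,$$

and substitute $\Delta\tau=(Q-p\,\Delta p/3)/\tau$. The result is

$$\Gamma:=\frac{\pi^2}4(g_A^4-g_B^4)=(1+U)\,Q+\int_0^1V_\alpha\,p_\alpha^2\,\Delta p\,d\alpha . \tag{7}$$

Here, with $z_\alpha=p_\alpha/\tau_\alpha$, $\omega_1=3\omega+z\omega'$ and $\omega_2=-\omega-z\omega'$,

$$U=\int_0^1\frac{\omega_2(z_\alpha)\,p_\alpha^3}{\tau\,\tau_\alpha^2}\,d\alpha,\qquad V_\alpha=\frac{\omega_1(z_\alpha)}{\tau_\alpha}-\frac{\omega_2(z_\alpha)\,p_\alpha\,p}{3\tau\,\tau_\alpha^2}.$$

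Note that $|p_\alpha^2\Delta p|\le|R|$, and that $|\Gamma|\asymp\tau^{3/2}|\Delta g|$ by (6).

**Lemma B.1.** *Wherever $\tau>0$,*

$$(\Delta g)^2\lesssim W\lesssim\frac{(\Delta\tau)^2}\tau+\frac{(p\,\Delta p)^2}{\tau^3}\lesssim\tau .$$

*Proof.* The last two inequalities follow from $|\Delta p|\le p\le\tau$ and $|\Delta\tau|\le\tau$.

For the first, suppose $\tau_A\ge2\tau_B$. Then $Q\ge\tau_A^2-\frac43\tau_B^2\gtrsim\tau^2$, so $W\gtrsim\tau\ge(\Delta g)^2$. The case $\tau_B\ge2\tau_A$ is symmetric. In the remaining case $\tau_\alpha\asymp\tau$, so $|U|\lesssim1$ and $|V_\alpha|\lesssim1/\tau$. Then (7) gives $\tau^{3/2}|\Delta g|\lesssim|Q|+|R|/\tau$. ∎

### B.2 The Planar Case

Call a Gaussian pair *normalized* if $d=2$ and $M=I$. In this subsection singular covariances are allowed, so the parameters of normalized pairs form a compact set. On the unit circle $S^1$ we have $\tau=1$. Put

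$$\eta=\sup_{S^1}|Q|+\sup_{S^1}|R|\le3 .$$

**Lemma B.2.** *Every normalized pair satisfies $\eta^2\lesssim\int_{S^1}(\Delta g)^2$.*

*Proof.* Suppose not. Then some sequence of normalized pairs has $\eta>0$ and $\|\Delta g\|_{L^2(S^1)}=o(\eta)$. Pass to a subsequence whose parameters converge. Since $h$ is continuous, the limit pair has $g_A=g_B$.

**Step 1: identifying the limit.** In this step all symbols refer to the limit pair. By (6), $\tau_A\asymp\tau_B$, so both $M_c$ are positive definite. For nonzero $a\perp\mu_c$ we have $q_c(a)=\tau_c(a)>0$. In particular, $q_c$ is not the zero form.

Restrict to the line $a=(x,1)$. All second partial derivatives of $h$ are rational multiples of $h_q$, and $a^\top\mu_c$ is affine in $x$. Thus, outside a finite set,

$$g_c''=\varrho_c(x)\,\frac{e^{-p_c/(2q_c)}}{\sqrt{q_c}}$$

with $\varrho_c$ rational. The function $g_c(x,1)=\sqrt{\tau_c}\,\psi(p_c/\tau_c)$ is smooth and comparable to $\sqrt{1+x^2}$. It is therefore not affine, so $\varrho_c\not\equiv0$.

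Squaring $g_A''=g_B''$ shows that $e^f$ is rational, where $f=p_A/q_A-p_B/q_B$. Then $f'$ is the logarithmic derivative of a rational function, so it has only simple poles in $\mathbb C$ and vanishes at infinity. The derivative of a nonconstant rational function either has a multiple pole or is a nonzero polynomial. Hence $f$ is constant.

Each $p_c/q_c$ has infimum zero on the line, since a direction orthogonal to $\mu_c$ is attained or approached. So $f=0$. Now $g_c=\sqrt{q_c}\,H(p_c/q_c,1)$ gives $q_A=q_B$, and then $p_A=p_B$.

The limit thus has $M_A=M_B=I/2$, with common forms $p_*=(a^\top\mu)^2$ and $q_*=|a|^2/2-p_*$ for some $\mu\in\mathbb R^2$.

**Step 2: the case $\mu\neq0$.** Rotate so that $\mu=\beta e_1$, where $0<\beta^2\le1/2$. Along the sequence let

$$\xi=\sup_{S^1}|\Delta p|+\sup_{S^1}|\Delta q|\gtrsim\eta .$$

On a subsequence, $(\Delta p,\Delta q)/\xi$ converges to a nonzero pair $(\dot p,\dot q)$ of quadratic forms. By (5) and the mean value theorem, wherever $q_*>0$,

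$$\Delta g/\xi\ \longrightarrow\ H_q(p_*,q_*)\big(\dot q+J(p_*/q_*)\,\dot p\big).$$

This limit vanishes, by Fatou's lemma and continuity. On the line $a=(x,1)$ we obtain

$$\dot q+J(y)\,\dot p=0,\qquad y=\frac{\beta^2x^2}{\frac12+(\frac12-\beta^2)x^2}.$$

If $\dot p\ne0$, then $J(y)$ is an even rational function of $x$, and hence a rational function of $x^2$. Since $x^2$ is a Möbius function of $y$, the function $J$ agrees with a rational function on an interval. This is impossible, because $J$ is entire and is not a polynomial. So $\dot p=0$, and then $\dot q=0$, a contradiction.

**Step 3: the case $\mu=0$.** Now $U\to0$ and $V_\alpha\to2\omega_1(0)=8/5$, uniformly on $S^1$ and in $\alpha$. Since $\int_0^1p_\alpha^2\Delta p\,d\alpha=(p_A^3-p_B^3)/3$, identity (7) gives

$$\Big\|Q+\tfrac8{15}(p_A^3-p_B^3)\Big\|_{L^2(S^1)}=o(\eta). \tag{8}$$

Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta_c=\bar\mu_c^2/4$, so that $\zeta_c\to0$. At $a=e^{i\vartheta}$,

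$$p_c=\zeta_ce^{2i\vartheta}+2|\zeta_c|+\bar\zeta_ce^{-2i\vartheta}.$$

The quartic $Q$ has no sixth harmonic, so (8) gives $|\zeta_A^3-\zeta_B^3|=o(\eta)$. Because $\tau=1$ on $S^1$, the coefficient of $e^{4i\vartheta}$ in $Q$ is $(\zeta_A^2-\zeta_B^2)/3$. Hence $|\zeta_A^2-\zeta_B^2|\le3\eta$.

Relabel the classes so that $|\zeta_A|\ge|\zeta_B|$. Then

$$\sup_{S^1}|R|\lesssim|\zeta_A^2(\zeta_A-\zeta_B)|=\big|(\zeta_A^3-\zeta_B^3)-\zeta_B(\zeta_A^2-\zeta_B^2)\big|=o(\eta).$$

Since $|p_A^3-p_B^3|\le|R|$, (8) and the equivalence of norms on binary quartics give $\sup_{S^1}|Q|=o(\eta)$. Thus $\eta=o(\eta)$, a contradiction. ∎

**Lemma B.3.** *If a normalized pair has $\tau_A(e_1),\tau_B(e_1)\ge1/3$, then for all nonzero $u\in\mathbb R^2$,*

$$\big|\Delta g(u)-\operatorname{sgn}(u_1)\,\nabla(\Delta g)(e_1)^\top u\big|\lesssim\eta\,\frac{u_2^2}{|u|}.$$

*Proof.* Both sides are even and homogeneous of degree one. So take $u=(\cos\vartheta,\sin\vartheta)$ with $|\vartheta|\le\pi/2$.

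On the arc $|\vartheta|\le1/12$ we have $\tau_c\ge1/4$, because $|\partial_\vartheta\tau_c|\le1$. On this arc the functions $U$, $V_\alpha$ and $[(g_A+g_B)(g_A^2+g_B^2)]^{-1}$ therefore have $C^2$ norms $\lesssim1$. The functions $Q$ and $p_\alpha^2\Delta p$ are trigonometric polynomials of degree at most six, bounded by $\eta$. Their $C^2$ norms are thus $\lesssim\eta$. By (7), $\Delta g$ has $C^2$ norm $\lesssim\eta$ on the arc.

By homogeneity, $\nabla(\Delta g)(e_1)=(\Delta g,\partial_\vartheta\Delta g)|_{\vartheta=0}$, which has norm $\lesssim\eta$. The difference in the statement and its first derivative vanish at $\vartheta=0$. Taylor's theorem now proves the claim on the arc.

Off the arc, $|u_2|\gtrsim1$. There $|\Delta g|\lesssim\eta$ by Lemma B.1, and the gradient term is also $\lesssim\eta$. ∎

### B.3 From the Plane to Every Dimension

**Lemma B.4.** *For $(F,k)=(Q,3)$ and $(F,k)=(R,5)$,*

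$$\mathbb E[F^2/\tau^k]\lesssim\theta_1^{-k-2}D^2 .$$

*Proof.* **Random sections.** Let $G$ be a $d\times2$ standard Gaussian matrix and put $Y=G^\top MG$. Almost surely $Y\succ0$, and the pair $Y^{-1/2}G^\top x$ is normalized. Lemma B.2 gives

$$\int_{S^1}F(GY^{-1/2}v)^2\,dv\lesssim\int_{S^1}\Delta g(GY^{-1/2}v)^2\,dv .$$

Substitute $v=Y^{1/2}u/|Y^{1/2}u|$ with $u\in S^1$. The Jacobian is $\sqrt{\det Y}/\tau(Gu)$. Since $F$ is homogeneous of degree $k+1$, we get

$$\int_{S^1}\frac{F^2}{\tau^{k+2}}(Gu)\,du\lesssim\int_{S^1}\frac{(\Delta g)^2}{\tau^2}(Gu)\,du .$$

The value $\tau(Gu)$ lies between the two eigenvalues of $Y$. With $\kappa$ the condition number of $Y$, it follows that

$$\int_{S^1}F(Gu)^2\,du\lesssim\kappa^{k+2}\int_{S^1}\big(\tau^k(\Delta g)^2\big)(Gu)\,du. \tag{9}$$

We have $\kappa\le(\operatorname{tr}Y)^2/\det Y$, and

$$\mathbb E\operatorname{tr}Y=2T,\qquad \mathbb E\det Y=T^2-\operatorname{tr}(M^2)\ge\theta_1T^2 .$$

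Apply Markov's inequality to $\operatorname{tr}Y$ and Carbery–Wright to the quartic $\det Y$. They show that $\kappa\lesssim1/\theta_1$ on an event of probability at least $1-\pi_0$.

The left side of (9) is a nonnegative polynomial in $G$ of degree at most $12$. Take expectations over this event and use Lemma A.1(2). Since $Gu\sim\mathcal N(0,I_d)$ for each $u\in S^1$,

$$\mathbb EF^2\lesssim\theta_1^{-k-2}\,\mathbb E[\tau^k(\Delta g)^2]. \tag{10}$$

**Exponential tilting.** For $t\ge0$, apply (10) to the pair $(I+2tM)^{-1/2}x$. Its pooled second moment has eigenvalues $\lambda_i/(1+2t\lambda_i)$. Their ratios to the largest are at least $\lambda_i/\lambda_1$, so $\theta_1$ does not decrease.

The law of $(I+2tM)^{-1/2}a$ has density proportional to $e^{-t\tau}$ with respect to that of $a$. Hence, uniformly in $t$,

$$\mathbb E[F^2e^{-t\tau}]\lesssim\theta_1^{-k-2}\,\mathbb E[\tau^k(\Delta g)^2e^{-t\tau}].$$

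Multiply by $t^{k-1}/(k-1)!$ and integrate over $t>0$. This turns $e^{-t\tau}$ into $\tau^{-k}$ on both sides and proves the lemma. ∎

### B.4 Proof of Theorem 3.1

If $\operatorname{er}(M)\ge2$, then $\theta_1\ge1/2$. Lemmas B.1 and B.4 give $D^2\asymp\mathbb EW$.

Now let $\operatorname{er}(M)<2$. Both sides of the claim scale quadratically with $x$, so assume $\lambda_1=1$. Then $T=1+\epsilon^2$ with $0<\epsilon<1$. Write $a=a_1e+a'$ with $a'\perp e$, and put $w=\sqrt{\tau(a')}$. Thus $\tau(a)=a_1^2+w^2$ and $\mathbb Ew^2=\epsilon^2$.

For any $f\ge0$,

$$\epsilon\,\mathbb Ef(La)=\mathbb E_{a'}\int_{\mathbb R}f(ye+a')\,\varphi(y/\epsilon)\,dy\le\mathbb Ef(a). \tag{11}$$

The matrix $LML$ has top eigenvalue $\epsilon^2$ and trace $2\epsilon^2$. The case already proved therefore applies to the pair $Lx$. With (11), it gives

$$\mathcal V:=\epsilon\,\mathbb EW(La)\asymp\epsilon\,\mathbb E\,\Delta g(La)^2\le D^2. \tag{12}$$

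**Case 1: $\min_c\tau_c(e)<1/3$.** Say $\tau_B(e)<1/3$, so that $\tau_A(e)>2/3$. By homogeneity and (6),

$$b^\top e=\Delta g(e)\ge\sqrt{4/(3\pi)}-\sqrt{1/3}>1/20 .$$

Also $|b|\le\mathbb E_A|x|+\mathbb E_B|x|\le2$ and $D^2\le T\le2$.

Each $g_c$ is a norm with $g_c(a')\le w$, so $\Delta g(a)\ge|a_1|/20-2w$. This is at least $1$ on the event $\{|a_1|\ge100,\ w\le2\}$, whose probability is at least $\frac34\mathbb P(|a_1|\ge100)$. Hence $D\asymp1\asymp|b|$, and (12) completes this case.

**Case 2: $\min_c\tau_c(e)\ge1/3$.** Put $\rho(a)=\Delta g(a)-\operatorname{sgn}(a_1)\,b^\top a$. Then $\big|D-|b|\big|\le\|\rho\|_2$. In view of (12), it suffices to prove $\|\rho\|_2^2\lesssim\mathcal V$.

Fix $a'\ne0$. The planar pair $(e^\top x,\ a'^\top x/w)$ is normalized. Denote its value of $\eta$ by $\eta(a')$. Lemma B.3 at $u=(a_1,w)$ gives

$$\rho(a)^2\lesssim\eta(a')^2\,\frac{w^4}{a_1^2+w^2}.$$

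Integrating in $a_1$, whose density is at most one, yields $\|\rho\|_2^2\lesssim\mathbb E[\eta(a')^2w^3]$.

Define

$$\Pi(a')=\int_{-1}^1\big[w^4Q(ywe+a')^2+R(ywe+a')^2\big]\,dy .$$

By homogeneity and the equivalence of norms on binary forms of degrees four and six, $\Pi\asymp w^{12}\eta(a')^2$. Odd powers of $w$ come with odd powers of $y$ and integrate to zero. So $\Pi$ is a nonnegative polynomial in $a'$ of degree at most $12$.

Let $K=\pi_0^{-1/2}$ and $\Omega=\{w\le K\epsilon\}$, so that $\mathbb P(\Omega)\ge1-\pi_0$. By Lemma A.1(2),

$$\mathbb E[\Pi w^{-9}1_{\Omega^c}]\le(K\epsilon)^{-9}\,\mathbb E[\Pi1_{\Omega^c}]\le(K\epsilon)^{-9}\,\mathbb E[\Pi1_\Omega]\le\mathbb E[\Pi w^{-9}1_\Omega].$$

Therefore $\|\rho\|_2^2\lesssim\mathbb E[\Pi w^{-9}1_\Omega]$.

Finally, use the equality in (11) with $f=W$, and replace $y$ by $yw$. Keep only $|y|\le1$ and $a'\in\Omega$. There $\tau(ywe+a')\le2w^2$ and $\varphi(yw/\epsilon)\ge\varphi(K)$. Hence

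$$\mathcal V\ge2^{-5}\varphi(K)\,\mathbb E[\Pi w^{-9}1_\Omega]\gtrsim\|\rho\|_2^2 .\qquad∎$$

### B.5 Proof of Theorem 3.3

**Lower bound in (a).** Assume $\theta_2>0$. Choose a two-dimensional subspace containing both means, and write $a=y+z$ with $y$ in this subspace and $z$ orthogonal to it.

For a homogeneous polynomial $f$ of degree at most four, let $f^{(j)}$ be its part of degree $j$ in $z$. For fixed $z$, this is a homogeneous component of a polynomial in the two variables $y$. Equivalence of norms on such polynomials, followed by integration in $z$, gives $\|f^{(j)}\|_2\lesssim\|f\|_2$.

Put $\delta=\Delta\tau$. Since $p\,\Delta p$ does not depend on $z$,

$$\begin{aligned}Q^{(4)}&=\tau^{(2)}\delta^{(2)},\\ Q^{(3)}&=\tau^{(2)}\delta^{(1)}+\tau^{(1)}\delta^{(2)},\\ Q^{(2)}&=\tau^{(2)}\delta^{(0)}+\tau^{(1)}\delta^{(1)}+\tau^{(0)}\delta^{(2)}.\end{aligned}$$

The trace of $M$ on any plane is at most $\lambda_1+\lambda_2$. So $\|\tau^{(2)}\|_2\ge\mathbb E\tau(z)\ge\theta_2T$, while $\|\tau^{(j)}\|_2\lesssim T$ for all $j$. Applying Lemma A.1(1) to the three equations in turn gives

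$$T\|\delta^{(j)}\|_2\lesssim\theta_2^{\,j-3}\|Q\|_2,\qquad j=2,1,0 .$$

Thus $T\|\Delta\tau\|_2\lesssim\theta_2^{-3}\|Q\|_2$. The norm of $p\,\Delta p=3(Q-\tau\Delta\tau)$ obeys the same bound. By (4), Lemma A.1(3), Lemma B.4 and $\theta_1\ge\theta_2$,

$$\mathcal E\lesssim\theta_2^{-6}\,\frac{\|Q\|_2^2}{T^3}\lesssim\theta_2^{-6}\,\mathbb E\frac{Q^2}{\tau^3}\lesssim\theta_2^{-11}D^2 .$$

**Upper bound in (a).** Assume $\theta_6>0$ and put $v=\theta_6T/7$. Then $\sum_i\min(\lambda_i,v)\ge7v$. Indeed, if $\lambda_7\ge v$ the first seven terms suffice, and otherwise the terms with $i\ge7$ do.

By concavity, $\log(1+2t\lambda_i)\ge v^{-1}\min(\lambda_i,v)\log(1+2tv)$ for $t\ge0$. Therefore

$$\mathbb Ee^{-t\tau}=\prod_i(1+2t\lambda_i)^{-1/2}\le(1+2tv)^{-7/2}.$$

Integrating against $t^{2.4}\,dt$ gives $\|1/\tau\|_{3.4}\lesssim1/(\theta_6T)$. Since $3\times1.1<3.4$, Lemma B.1, Hölder's inequality, hypercontractivity and (4) yield

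$$D^2\le\|(\Delta g)^2\|_{1.1}\lesssim\frac{\|\Delta\tau\|_2^2}{\theta_6T}+\frac{\|p\,\Delta p\|_2^2}{(\theta_6T)^3}\lesssim\theta_6^{-3}\mathcal E. \tag{13}$$

**Part (b).** Set $L=I$ if $\operatorname{er}(M)\ge2$. Tildes denote quantities of the pair $Lx$, so $\operatorname{er}(\tilde M)\ge2$ in both cases. By Theorem 3.1 it suffices to show $\mathbb E\tilde W\asymp\tilde{\mathcal E}$.

Let $\Sigma=\Sigma_A+\Sigma_B$ and $\tilde\Sigma=L\Sigma L\preceq\tilde M$. The quadratic forms of $\Sigma$ and $\tilde\Sigma$ agree on a hyperplane. Interlacing gives $\lambda_i(\tilde M)\ge\lambda_{i+1}(\Sigma)$, and hence

$$\tilde\theta_6\tilde T\ge\sum_{i\ge8}\lambda_i(\Sigma)\ge\tfrac18\operatorname{tr}\Sigma\ge\tfrac18\operatorname{tr}\tilde\Sigma .$$

If $\operatorname{tr}\tilde\Sigma\ge\tilde T/4$, then $\tilde\theta_2\ge\tilde\theta_6\ge1/32$. Theorem 3.1 and part (a) give $\mathbb E\tilde W\asymp\tilde D^2\asymp\tilde{\mathcal E}$.

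Otherwise the Gram matrix of $\tilde\mu_A,\tilde\mu_B$ has trace greater than $3\tilde T/4$. Its top eigenvalue is at most $\lambda_1(\tilde M)\le\tilde T/2$, so its other eigenvalue is at least $\tilde T/4$. Thus $|\tilde\mu_A\pm\tilde\mu_B|^2\ge\tilde T/2$. It follows that $\tilde{\mathcal E}\asymp\tilde T$ and, by Lemma A.1(1), $\|\tilde R\|_2\asymp\tilde T^3$. Lemmas A.1(3) and B.1 then give $\tilde T\lesssim\mathbb E\tilde W\lesssim\tilde T$. ∎

### B.6 Proofs of Corollaries 3.4 and 3.6

*Corollary 3.4.* Put $x=\|\Delta\tau\|_2\lesssim T$ and $y=\|\Delta p\|_2\lesssim P\le T$. Then $N=\|\Delta q\|_2\le x+y$. By (4) and Theorem 3.3(a),

$$N(N+P)\lesssim(x+y)(x+P)\lesssim Tx+Py\lesssim T^{3/2}D .$$

This proves (2).

For (3), we have $x^2\ge N^2/2-y^2$ and $y^2\le3|r|^2|\mu_A+\mu_B|^2\le6T|r|^2$. Theorem 3.3(a) gives $D^2\ge c'x^2/T$ for an absolute $c'\in(0,1/6]$. Hence $D^2\ge c'N^2/(2T)-|r|^2$. ∎

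*Corollary 3.6.* Assume $D>0$ and let $X_j=\Delta g(a_j)^2/D^2$. Then $\mathbb EX_j=1$. By (13) and Theorem 3.3(a), $\mathbb EX_j^{1.1}\lesssim1$. So there is an absolute $K$ with

$$\mathbb E\min(X_j,K)\ge1-K^{-0.1}\,\mathbb EX_j^{1.1}\ge\tfrac34 .$$

Hoeffding's inequality for the independent variables $\min(X_j,K)\in[0,K]$ gives $\mathbb P(D_m^2<D^2/2)\le e^{-m/(8K^2)}$. ∎

### B.7 Proof of Proposition 4.1

Both "if" statements follow from Theorem 3.3(a) and $\theta_j\ge1-j/k$. For the converses we give two families, indexed by $\beta\downarrow0$. In both, the covariances $M_c-\mu_c\mu_c^\top$ are positive definite for small $\beta$.

**Threshold two.** In $\mathbb R^2$ let $Z=\operatorname{diag}(1,-1)$ and take

$$\mu_A=\beta e_1,\qquad\mu_B=\beta e_2,\qquad M_A=\tfrac12I-\tfrac{\beta^4}6Z,\qquad M_B=\tfrac12I+\tfrac{\beta^4}6Z .$$

Then $\operatorname{er}(M)=2$, $Q=0$ and $R=\beta^6|a|^4(a_1^2-a_2^2)$. Theorem 3.1 gives $D^2\asymp\beta^{12}$, whereas $\mathcal E\asymp\beta^8$. So $D^2/\mathcal E\to0$.

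**Threshold six.** In $\mathbb R^7$ take

$$\mu_A=\beta e_7,\qquad\mu_B=0,\qquad M_A=M_B=\operatorname{diag}(1,1,1,1,1,1,2\beta^2).$$

Then $\operatorname{er}(M)>6$, $\mathcal E\asymp\beta^8$ and $Q=\beta^4a_7^4/3$. By Theorem 3.1,

$$\frac{D^2}{\mathcal E}\gtrsim\mathbb E\,\frac{a_7^8}{(a_1^2+\dots+a_6^2+2\beta^2a_7^2)^3}.$$

The right side tends to infinity by monotone convergence, because $\mathbb E(a_1^2+\dots+a_6^2)^{-3}=\infty$. ∎
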